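\documentclass{article}
\usepackage[a4paper,left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\+}[1]{\mathbf{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lrw}{\+L_{\text{rw}}}
\newcommand{\hol}[1]{\|#1\|_{C^\sigma}}
\DeclareMathOperator{\vol}{vol}

\title{Spectral embedding of sparse scale-free graphs: uniform consistency and a Cauchy limit theorem for the random walk Laplacian}
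\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that the random walk Laplacian, with no regularisation or trimming, recovers the latent positions of a scale-free graph whose average degree is bounded. The model is a geometric inhomogeneous random graph, in which node weights have tail index $\gamma\in(1,2)$ and edge probabilities decay with exponent $\beta$. If $1/\beta+1/\gamma<1$, the embedding is uniformly consistent over the giant component, from its leaves to its hubs. If the inequality is reversed, no estimator is. For $\beta>\gamma$, the error at a typical node has exact order $1/\log n$ and is asymptotically Cauchy. It does not depend on the node's degree: it is the value, at the node's position, of a single random distortion of the latent space caused by the largest hubs. The results hold in latent dimensions $d<2/(\gamma-1)$. On the circle, they justify the Laplacian estimate of angular coordinates used in hyperbolic network embedding.
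\end{abstract}

\section{Introduction}
Spectral embedding turns a graph into a cloud of points, one for each node, using a few eigenvectors of a matrix built from its edges. In many networks the degrees span several orders of magnitude for reasons unrelated to the structure of interest, and one would like the points not to reflect them. Modell and Rubin-Delanchy \cite{modell} argued that the random walk Laplacian is then the matrix to use. Building on theory for the symmetric Laplacian under a generalised random dot product graph \cite{tang,grdpg}, they proved that its eigenvectors estimate degree-corrected latent positions uniformly over the nodes. The errors are asymptotically independent and Gaussian, and smaller for nodes of higher degree.

That theory needs expected degrees which are of a common order and grow at least polylogarithmically. Entrywise results are also available at logarithmic degree \cite{deng}, for a regularised Laplacian under severe heterogeneity \cite{ke}, and for other normalisations \cite{park}, but in each case the average degree diverges. The networks which motivate degree correction look different. Their average degree is small, their degrees often follow a power law with infinite variance, and many nodes have only one or two neighbours. An unregularised Laplacian is usually thought to be useless in this setting, because in sparse block models it fails to concentrate \cite{le} and its leading eigenvectors are taken over by small trees hanging off the graph \cite{zhang}.

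Experience in network geometry suggests otherwise. There, each node has a weight and a position, and an edge becomes more likely as the product of the weights grows relative to the distance between the positions. This is the $\mathbb S^1$ model \cite{serrano}, a close relative of the hyperbolic random graph \cite{krioukov} and a special case of the geometric inhomogeneous random graph \cite{bkl}. Two eigenvectors of the random walk Laplacian, sometimes with reweighted edges, have been observed to arrange the nodes of such graphs around a circle according to their hidden angles \cite{labne,muscoloni}. This is now a common first step in fitting the model \cite{mercator,jhun}. We are not aware of an entrywise guarantee for these eigenvectors, or of a description of their error.

This paper provides both. Let $\gamma\in(1,2)$ be the tail index of the weights and $\beta$ the exponent with which edge probabilities decay. We show that the embedding is uniformly consistent when $1/\beta+1/\gamma<1$. In particular, a leaf and a hub of degree $n^{1/\gamma}$ which share a latent position are sent to the same point in the limit. When $1/\beta+1/\gamma>1$, no estimator is uniformly consistent. Apart from the critical case, therefore, the random walk Laplacian succeeds whenever anything can.

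We then find the law of the error, which differs in every respect from the Gaussian one. It has order $1/\log n$, its distribution is Cauchy, it is shared by nearby nodes, and it does not depend on the degree of the node. The reason is that the leading eigenvectors are governed by the long edges of the graph. Each of about $\log n$ dyadic classes of weights supplies a similar number of these, and the top classes contain only a few nodes. Their locations do not average out, and they bend the whole embedding by an amount of order $1/\log n$. Hanging trees do no harm, because a random walk leaves them in polylogarithmic time but needs polynomial time to cross the latent space.

The closest theoretical work is that of Kiwi and Mitsche \cite{kiwi}, who determined the spectral gap of the hyperbolic random graph up to polylogarithmic factors. The idea of routing flow through successively heavier nodes comes from there and from \cite{kss}. Uniform convergence of Laplacian eigenvectors is known for neighbourhood graphs of growing degree \cite{calder}, fractional Laplacians arise in the homogenisation of long-range conductance models \cite{flegel}, and hubs are known to produce stable limits for subgraph counts \cite{hirsch}. We also borrow the level-set iteration of De Giorgi and Stampacchia \cite{stampacchia}, and a level-set proof of the fractional Sobolev inequality \cite[Section 6]{hitchhiker}.

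Section~\ref{sec:rwl} defines the embedding and Section~\ref{sec:models} the model. Section~\ref{sec:theory} states the main results. Section~\ref{sec:circle} specialises them to the circle and discusses what they mean in practice, and Section~\ref{sec:conclusion} closes with open questions. The proofs are in the appendix.

\section{The random walk Laplacian}
\label{sec:rwl}
Consider a simple undirected graph on $n$ nodes, with adjacency matrix $\+A$ and degrees $d_i$, and let $V$ be its largest connected component. With $\+A$ and the degree matrix $\+D$ restricted to $V$, the random walk Laplacian is $\Lrw=\+D^{-1}\+A$. It is self-adjoint for the inner product
\[
\langle f,g\rangle_\rho=\sum_{i\in V}\rho_if_ig_i,\qquad \rho_i=\frac{d_i}{\vol(V)},\qquad \vol(V)=\sum_{i\in V}d_i .
\]

\begin{definition}[Random walk spectral embedding into $\R^{2d}$]
Let $1=\hat\lambda_1>\hat\lambda_2\ge\cdots$ be the eigenvalues of $\Lrw$, with eigenvectors $\hat u_1,\hat u_2,\ldots$ orthonormal for $\langle\cdot,\cdot\rangle_\rho$. The embedding of node $i\in V$ is $\hat X_i=(\hat u_2(i),\ldots,\hat u_{2d+1}(i))^\top$.
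\end{definition}

Up to a common scale, these are the canonical eigenvectors of \cite{modell}. We order eigenvalues by value rather than by magnitude, as for Laplacian eigenmaps \cite{belkin}. We also omit the factors $|\hat\lambda_j|^{1/2}$, which here tend to one polynomially fast.

\section{Random graph models}
\label{sec:models}
The latent space is the torus $\T=\R^d/\Z^d$, with Euclidean quotient distance $|x-y|$. For $d=1$ it is a circle.

\begin{definition}[Geometric inhomogeneous random graph]
\label{def:girg}
Fix $\gamma\in(1,2)$, $\beta>1$ and a non-decreasing function $h:(0,\infty)\to[0,1]$, not identically zero, with $h(u)=O(u^\beta)$ as $u\to0$. Draw positions $x_1,\ldots,x_n$ uniformly from $\T$ and weights $w_1,\ldots,w_n$ with $\P(w_i>t)=t^{-\gamma}$ for $t\geq1$, all independently. Given these,
\[
\+A_{ij}\overset{\text{ind.}}{\sim}\text{Bernoulli}\left\{h\left(\frac{w_iw_j}{n|x_i-x_j|^d}\right)\right\},\qquad i<j .
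\]
\end{definition}

The expected degree of node $i$ is of order $w_i$. Thus the average degree is bounded, the degrees follow a power law with exponent $\gamma+1\in(2,3)$, and $V$ contains a positive fraction of the nodes \cite{bkl}. As in the degree-corrected stochastic block model, the weights are a nuisance and the positions are the target.

The $\mathbb S^1$ model has $d=1$ and $h(u)=1/\{1+(u_0/u)^\beta\}$, where $u_0$ controls the average degree and $1/\beta$ is called the temperature. At temperature zero, $h$ is the indicator of $u\ge u_0$, and $\beta$ can be taken arbitrarily large.

Throughout, we assume that
\[
s:=d(\gamma-1)<2,
\]
which is automatic for $d=1$ and $d=2$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\section{Estimation theory}
\label{sec:theory}
The estimand is the standard embedding of the torus,
\[
\Phi(x)=\sqrt2\,\big(\cos2\pi x^{(1)},\sin2\pi x^{(1)},\ldots,\cos2\pi x^{(d)},\sin2\pi x^{(d)}\big)^\top\in\R^{2d}.
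\]
It involves neither the weights nor $h$. Positions are identifiable only up to an isometry, so we align the embedding by an orthogonal matrix $\+O$ minimising $\sum_{i\in V}\rho_i\|\+O\hat X_i-\Phi(x_i)\|^2$.

\begin{theorem}[Uniform consistency]
\label{thm:uniform}
Suppose that $1/\beta+1/\gamma<1$. There is a constant $c>0$ such that, with high probability,
\[
\max_{i\in V}\big\|\+O\hat X_i-\Phi(x_i)\big\|\le(\log n)^{-c}.
\]
\end{theorem}

In particular, $\|\hat X_i-\hat X_j\|$ estimates $\|\Phi(x_i)-\Phi(x_j)\|$, a distance equivalent to $|x_i-x_j|$, for all pairs in $V$ at once. The condition on $\beta$ cannot be relaxed by using another method.

\begin{theorem}[Impossibility]
\label{thm:lower}
Suppose that $1/\beta+1/\gamma>1$ and $\liminf_{u\to0}h(u)/u^\beta>0$. For any estimates $\check X_i\in\R^{2d}$ computed from the graph, with high probability,
\[
\min_{\+W\text{ orthogonal}}\ \max_{i\in V}\big\|\+W\check X_i-\Phi(x_i)\big\|\ge1/4 .
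\]
\end{theorem}

To describe the error, let $J(z)=|z|^{-d-s}$ and consider the fractional Laplacian
\[
\cL\psi(x)=\text{p.v.}\int_\T\{\psi(x)-\psi(y)\}J(x-y)\,dy .
\]
Its eigenfunctions are $e_\xi(x)=e^{2\pi\ii\xi\cdot x}$, $\xi\in\Z^d$, with eigenvalues $\theta_\xi=\int(1-\cos2\pi\xi\cdot z)J(z)\,dz$. The smallest non-zero eigenvalue, $\theta$, is attained exactly when $\|\xi\|=1$, so its eigenspace is spanned by the coordinates of $\Phi$. Let $G$ be the function with Fourier coefficients $1/(\theta_\xi-\theta)$ for $\|\xi\|\ne1$, and zero for $\|\xi\|=1$. Define
\[
R(x,y)=\int_\T\{\Phi(x')-\Phi(x)\}\{G(x-y)-G(x'-y)\}J(x-x')\,dx'\in\R^{2d}.
\]
This is the first-order displacement of the embedding at $y$ caused by a hub at $x$. Lemma~\ref{lem:operator} verifies that these objects are well defined and that $R$ is not zero.

\begin{theorem}[Cauchy limit theorem]
\label{thm:cauchy}
Suppose that $\beta>\gamma$. For each fixed $i$, on the event $i\in V$,
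\[
(2-\gamma)\log n\,\big\{\+O\hat X_i-\Phi(x_i)\big\}=Z_{n,i}+o_\P(1),\qquad Z_{n,i}=\frac1n\sum_{k\ne i}w_k^\gamma R(x_k,x_i).
\]
For fixed $m$, conditional on $x_1,\ldots,x_m$, the vectors $Z_{n,1},\ldots,Z_{n,m}$ converge jointly in distribution to $Z(x_1),\ldots,Z(x_m)$, where $Z$ is the random field with
\[
\E\exp\Big\{\ii\sum_{l=1}^mt_l^\top Z(y_l)\Big\}=\exp\Big\{-\frac\pi2\int_\T|g|-\ii\int_\T g\log|g|\Big\},\qquad g=\sum_{l=1}^mt_l^\top R(\cdot,y_l).
\]
\end{theorem}

Since $\int g=0$, every linear combination $\sum_lt_l^\top Z(y_l)$ is Cauchy, with scale $\frac\pi2\int|g|$ and location $-\int g\log|g|$. The field is continuous in probability, so errors at nearby nodes are strongly dependent. The theorem includes the range $\gamma<\beta<\gamma/(\gamma-1)$, in which a typical node is located accurately although some nodes cannot be located at all.

The proofs first replace the quadratic form of the graph by that of a fractional Laplacian plus one explicit term for each large hub. Theorem~\ref{thm:cauchy} follows by treating the hub terms as a perturbation. For Theorem~\ref{thm:uniform}, we prove a Sobolev inequality which weights node $i$ by $w_i^\gamma$, and show that edge lengths have a moment of order $\beta/\gamma$ relative to these weights. The two bounds combine in a level-set iteration precisely when $1/\beta+1/\gamma<1$.

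\section{Angular coordinates under the $\mathbb S^1$ model}
\label{sec:circle}
When $d=1$, the usual estimate of the hidden angle $2\pi x_i$ is the polar angle of $\hat X_i$. Let $\varepsilon_i\in(-\pi,\pi]$ be its error, after the rotation or reflection $\+O$. Put $r_\xi=(\theta+\theta_\xi-\theta_{\xi-1})/(\theta_\xi-\theta)$ for $\xi\neq\pm1$ and $r_{\pm1}=0$, and let $S$ be the odd function with Fourier series $\sum_{j\ge1}(r_{1+j}-r_{1-j})\sin2\pi jz$.

\begin{corollary}
\label{cor:circle}
Let $d=1$. If $\beta>\gamma/(\gamma-1)$, then $\max_{i\in V}|\varepsilon_i|\to0$ in probability. If $\beta>\gamma$ then, for fixed $i$, on the event $i\in V$,
\[
(2-\gamma)\log n\;\varepsilon_i=\frac1n\sum_{k\ne i}w_k^\gamma S(x_k-x_i)+o_\P(1),
\]
and the sum on the right converges to a centred Cauchy variable with scale $\frac\pi2\int|S|>0$.
\end{corollary}

The expansion does not contain $w_i$. Weighting nodes by degree, as the Gaussian theory recommends \cite{modell}, therefore has no first-order justification in this model. The degrees which matter are those of the hubs. Nor does the expansion contain $h$, so raising the average degree by a constant factor leaves the leading error unchanged.

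Because the error is a common distortion of the circle, averaging over a few nearby nodes will not remove it. This may help to explain why practitioners obtain better results by keeping only the cyclic order of the estimated angles and then respacing them \cite{muscoloni,mercator}, although we prove nothing about that procedure.

\section{Conclusion}
\label{sec:conclusion}
The ability of the random walk Laplacian to correct for degree survives in geometric graphs with bounded average degree and degrees of infinite variance. The embedding is uniformly consistent up to the threshold beyond which no method can be. What remains of the degrees, at order $1/\log n$, is a Cauchy field generated by the hubs.

We have not treated the critical case $1/\beta+1/\gamma=1$, typical nodes when $\beta\le\gamma$, the regime $s\ge2$, or non-uniform positions. The exponent in Theorem~\ref{thm:uniform} is not optimised, and we do not claim that the rate $1/\log n$ is optimal among all estimators. Indeed, Theorem~\ref{thm:cauchy} suggests that discounting the edges of the largest hubs could improve it.

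\appendix
\section{Proofs of Theorems~\ref{thm:uniform}, \ref{thm:lower} and \ref{thm:cauchy}}

\subsection{Notation and standard bounds}
The positive constants $c$ and $C$ depend only on the model and may change from line to line. Put
\[
\kappa=\gamma-1,\qquad b=\beta/\gamma,\qquad N=n^{1-\kappa},\qquad L=\log N=(2-\gamma)\log n .
\]
Then $s=d\kappa$, and the conditions $\beta>\gamma$ and $1/\beta+1/\gamma<1$ read $b>1$ and $b\kappa>1$. We write $L^{o(1)}$ for a fixed power of $\log L$. The Lebesgue and H\"older norms on $\T$ are $\|\cdot\|_p$ and $\hol{\cdot}$, and $|Q|$ is the volume of $Q\subset\T$. Inequalities involving arbitrary functions hold for all of them simultaneously, on a single event of high probability.

Call $a_i=w_i^\gamma/n$ the \emph{mass} of node $i$. The expected number of nodes with position in $dx$ and mass in $da$ is $a^{-2}\,da\,dx$, for $a\ge1/n$. With $H(t)=h(t^{1/\gamma})\le C\min(1,t^b)$, the edge probabilities are $H\{Na_ia_jJ(x_i-x_j)\}$.

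Given $(x_i,a_i)$, the number of neighbours of $i$ with position and mass in a given set is binomial. The degree has mean at most $Cw_i$, because $\E w_j$ and $\int_0^\infty h(u)u^{-2}du$ are finite. If $b>1$, then $c_h=\int_0^\infty H(t)t^{-2}dt$ is finite, and the mean number of neighbours of mass at most $A$, per unit volume at displacement $z$, is at most
\begin{equation}
\label{eq:mean}
\int_0^AH\{Na_iaJ(z)\}\frac{da}{a^2}\le C\min\big[Na_iJ(z),\ \{Na_iJ(z)\}^bA^{b-1}\big].
\end{equation}
Integrating the first bound over $a_i$ gives
\begin{equation}
\label{eq:edges}
\E\,\#\{\text{edges with displacement in }dz\text{ and both masses at most }\log L\}\le CNL\,J(z)\,dz .
\end{equation}

Besides Chernoff's bound, we use two moment inequalities. A binomial variable with mean $m$ has $b$th moment at most $C(m+m^b)$. For martingale differences $Y_j$ and $1\le p\le2$, we have $\E|\sum Y_j|^p\le2\sum\E|Y_j|^p$ \cite{vbe}.

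\begin{lemma}
\label{lem:conc}
Let $Y$ be a function of the graph and the positions which changes by at most $L^C(d_j+1)$ when any node $j$ is deleted. Then $\P(|Y-\E Y|>n^{1-c})\le n^{-c}$.
\end{lemma}
\begin{proof}
Generate the graph from independent blocks, the $j$th containing $x_j$, $w_j$ and the uniform variables which decide the edges $ij$, $i<j$. Resampling this block affects only node $j$ and its edges. For $1<p<\gamma$ we have $\E d_j^p\le C$, so the Doob martingale gives $\E|Y-\E Y|^p\le nL^C$. Apply Markov's inequality.
\end{proof}

\subsection{The limiting operator}
\begin{lemma}
\label{lem:operator}
\begin{enumerate}
\item[(a)] $\theta_\xi\to\infty$ as $\|\xi\|\to\infty$, and $\theta_\xi>\theta$ for $\|\xi\|>1$.
\item[(b)] There are $\sigma\in(s/2,1)$ and $p\in(1,2)$ such that $\|G\|_p<\infty$ and $\|G(\cdot+z)-G\|_p\le C|z|^\sigma$.
\item[(c)] Both $\|R(\cdot,y)\|_p$ and $\|R(x,\cdot)\|_p$ are bounded. Shifting the second argument by $z$ changes either function by at most $C|z|^c$ in this norm. Moreover, $\int R(x,y)\,dx=0$ and $R(\cdot,y)\ne0$.
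\end{enumerate}
\end{lemma}
\begin{proof}
Extending the integral defining $\theta_\xi$ from $[-\frac12,\frac12]^d$ to $\R^d$ gives $\theta_\xi=c_s\|\xi\|^s-\hat B(\xi)$, where $c_s>0$ and $B$ is a finite signed measure on $\T$. In particular, $\theta_\xi\to\infty$.

(a) Since $J(z)=c\int_0^\infty t^{(d+s)/2-1}e^{-t|z|^2}dt$,
\[
\theta_\xi=c\int_0^\infty t^{(d+s)/2-1}\Big\{g_t(0)^d-\prod_{j}g_t(\xi_j)\Big\}dt,\qquad g_t(m)=\int_{-1/2}^{1/2}e^{-tz^2}\cos(2\pi mz)\,dz .
\]
For $m\neq0$, integration by parts gives $g_t(m)=\int_0^{1/2}2tze^{-tz^2}\sin(2\pi mz)/(\pi m)\,dz$. As $|\sin mx|<m\sin x$ on $(0,\pi)$ for $m\ge2$, we get $|g_t(m)|<g_t(1)<g_t(0)$, which proves the claim.

(b) Choose $\sigma\in(s/2,\min(s,1))$, and then $p\in(1,2)$ with $\sigma\le1/p$ and $\sigma+d(1-1/p)<s$. Let $p_t$ be the periodised stable density, with coefficients $\exp(-c_st\|\xi\|^s)$. It satisfies $\|p_t\|_\infty\le C(1+t^{-d/s})$ and, by scaling, $\|\nabla p_t\|_1\le Ct^{-1/s}$. Interpolating,
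\[
\|p_t(\cdot+z)-p_t\|_p\le C|z|^\sigma t^{-\sigma/s}(1+t^{-d/s})^{1-1/p}.
\]
Hence $G_0=\int_0^\infty e^{-t}p_t\,dt$ has the properties claimed for $G$. With $\hat B'=1+\theta+\hat B$, we have $\hat G=1/(\hat G_0^{-1}-\hat B')$ for $\|\xi\|\ne1$, so that
\[
\hat G(\xi)=\sum_{j<m}\hat G_0(\xi)^{j+1}\hat B'(\xi)^j+O\{(1+\|\xi\|)^{-sm}\}.
\]
The sum represents $G_0$ convolved with a finite measure. For large $m$ the remainder represents a $C^1$ function.

(c) By Minkowski's inequality, the norms are at most $C\int|z'|^{1+\sigma}J(z')dz'$, which is finite because $1+\sigma>s$. The change under a shift is at most $C\int|z'|\min(|z'|,|z|)^\sigma J(z')dz'\le C|z|^c$. Identify the first two coordinates of $\Phi$ with $\sqrt2e_\zeta$, where $\zeta=(1,0,\ldots,0)$. Since $(1-e_\zeta)(1-e_{-\xi})=(1-e_\zeta)+(1-e_{-\xi})-(1-e_{\zeta-\xi})$, the corresponding coordinates of $R$ have Fourier series
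\begin{equation}
\label{eq:fourier}
-\sqrt2\sum_{\|\xi\|\ne1}\frac{\theta+\theta_\xi-\theta_{\xi-\zeta}}{\theta_\xi-\theta}\,e_{\zeta-\xi}(x)e_\xi(y).
\end{equation}
The term which would be constant in $x$ is absent, and the term $\xi=2\zeta$ is non-zero. The other coordinates are the same by symmetry.
\end{proof}

We fix these values of $\sigma$ and $p$ from now on.

\subsection{The structure of the graph}
By a \emph{cube} we mean a dyadic cube of $\T$. Its \emph{leader} is the node of largest mass within it. Put $a_0=L^{5/(1-\kappa)}/n$ and $m_0=\lceil na_0L^3\rceil$. A node is \emph{heavy} if $a_i\ge a_0$, and \emph{light} otherwise.

\begin{lemma}
\label{lem:structure}
For any $\beta>1$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $\max_ia_i\le\log L$, $\sum_id_i\le nL$, and $d_i\le C(w_i+L)$ for all $i$. For each cube $Q$ with $|Q|\ge1/n$ and each $a\ge1/n$, the number of nodes in $Q$ of mass at least $a$ is at most $C(|Q|/a+L)$. It is at least $|Q|/(4a)$ if $|Q|/a\ge L^2$.
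\item[(b)] If $|Q|\ge a_0$, the leader of $Q$ has mass at least $|Q|/L^2$. Any two nodes in $Q$ of mass at least $2^{-d}|Q|/L^2$ have at least $cN|Q|^{1-\kappa}/L^2$ common neighbours in $Q$.
\item[(c)] $V$ contains every heavy node, and all other components have fewer than $m_0$ nodes. The light nodes of $V$ can be partitioned into connected pieces of at most $L^C$ nodes, each adjacent to some heavy node, called its anchor.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two bounds follow from Markov's inequality. The rest follow from Chernoff's bound and a union bound over nodes, cubes and the values $a=2^j/n$.

(b) The first claim follows from (a). Within $Q$ we have $J\ge c|Q|^{-1-\kappa}$. So, for $C$ large enough, a node in $Q$ of mass at least $CL^2|Q|^\kappa/N$ is joined to both given nodes with probability at least $c$. By (a), there are at least $cN|Q|^{1-\kappa}/L^2\ge cL^3$ such nodes. Apply Chernoff's bound, conditionally on the positions and masses, and a union bound.

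(c) By (b), a heavy node $i$ is connected to the leader of the smallest cube containing it with $|Q|\ge\min(a_i,1)$, and the leaders of successive larger cubes are connected to each other. So the heavy nodes, of which there are at least $1/(4a_0)$, lie in one component.

Now condition on all weights, on the positions of the light nodes and on the graph they induce. We may assume that this graph has maximum degree at most $L^C$, and that each cube of volume between $1/n$ and $2^d/n$ contains at most $CL$ light nodes. Split each of its components with at least $m_0$ nodes into connected pieces of between $m_0$ and $L^Cm_0$ nodes. To do so, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $m_0$ nodes, and merge what is left into an adjacent piece.

Each piece meets at least $cm_0/L$ of the small cubes. Hence each heavy node, independently, is adjacent to it with probability at least $cm_0/(nL)$. The piece has no heavy neighbour with probability at most $e^{-cL^2}$, and we take a union bound. This identifies $V$. The smaller light components which lie in $V$ necessarily have a heavy neighbour, and are taken as pieces themselves.
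\end{proof}

Until Section~\ref{sec:lower}, assume that $b>1$. For functions on $V$, define
\[
\cE(f,g)=\frac1{c_hNL}\sum_{i<j}\+A_{ij}(f_i-f_j)(g_i-g_j),\qquad \|f\|_*^2=\cE(f)+\|f\|_\rho^2,
\]
where $\cE(f)=\cE(f,f)$, a convention used for all forms. The eigenvectors satisfy
\begin{equation}
\label{eq:eigen}
\cE(\hat u_j,g)=\mu_j\langle\hat u_j,g\rangle_\rho,\qquad\mu_j=\frac{(1-\hat\lambda_j)\vol(V)}{c_hNL}.
\end{equation}
By Lemma~\ref{lem:structure}, $n/L^C\le\vol(V)\le nL$, and so $1/(nL)\le\rho_i\le L^Ca_i$ on $V$.

Let $\cE_Q$ be the part of $\cE$ due to edges inside $Q$. Averaging $(f_i-f_j)^2\le2(f_i-f_k)^2+2(f_k-f_j)^2$ over common neighbours $k$ gives, for $Q$, $i$ and $j$ as in Lemma~\ref{lem:structure}(b),
\begin{equation}
\label{eq:resistance}
(f_i-f_j)^2\le L^C|Q|^{\kappa-1}\cE_Q(f).
\end{equation}
Let $Q^\circ$ be the set of heavy nodes in $Q$ with $a_i\le|Q|$, except that $\T^\circ$ contains all heavy nodes. Summing Lemma~\ref{lem:structure}(a) over dyadic classes of mass gives $\sum_{i\in Q^\circ}a_i\le L^C|Q|$. Also, $\sum_{|Q|\ge a_0}\cE_Q(f)\le CL\,\cE(f)$. If $i\in P^\circ$ and $k$ is the leader of the cube $P$, then applying Eq.~\ref{eq:resistance} along the chain of at most $CL$ leaders used above gives
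\begin{equation}
\label{eq:chain}
(f_i-f_k)^2\le L^C\sum_{Q\subset P:\ i\in Q^\circ}|Q|^{\kappa-1}\cE_Q(f).
\end{equation}
Finally, write $i^*$ for the anchor of a light node $i\in V$. Paths inside the pieces, which use disjoint sets of edges, give
\begin{equation}
\label{eq:light}
\sum_{i\text{ light}}(f_i-f_{i^*})^2\le L^CN\cE(f),\qquad\text{and}\qquad\sum_{i:\,i^*=j}a_i\le L^Cd_j/n\le L^Ca_j .
\end{equation}

\subsection{Coarse-graining}
We use four scales,
\[
r=e^{-(\log L)^2},\qquad\zeta=e^{-(\log L)^3},\qquad\eta\asymp e^{-(\log L)^4},\qquad\alpha=e^{-(\log L)^5},
\]
where $\eta$ is a power of two. In the list $1/L,r,\zeta,\eta,\alpha,1/n$, any positive power of one term is eventually smaller than every power of the terms before it.

A \emph{cell} is a cube of side $\eta$. For $f$ on $V$, let $\bar f(x)$ be the value of $f$ at the leader of the cell containing $x$. Functions on $\T$ are regarded as functions on $V$ by evaluation at the $x_i$, and $\rho(Q)$ means $\rho\{i:x_i\in Q\}$. The \emph{hubs} are $\cT=\{k:a_k>\alpha\}$, and $\nu$ is the measure on $V$ with $\nu_i=a_i/L$.

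\begin{lemma}
\label{lem:poincare}
With high probability, $\nu(\cT)\le L^{-1+o(1)}$ and, for every cell $Q$,
\begin{equation}
\label{eq:cells}
\rho(Q)=\{1+O(n^{-c})\}|Q|,\qquad\nu(Q\setminus\cT)\le C|Q|.
\end{equation}
Moreover, for every $f$, we have $\|\bar f\|_2\le C\|f\|_*$, $\max_{k\in\cT}|f_k|\le n^{o(1)}\|f\|_*$ and
\begin{equation}
\label{eq:poincare}
\|f-\bar f\|_\rho^2+\sum_{i\in V\setminus\cT}a_i\{f_i-\bar f(x_i)\}^2\le\eta^c\|f\|_*^2 .
\end{equation}
\end{lemma}
\begin{proof}
The masses in $(\alpha,\log L]$ have expected sum $L^{o(1)}$, so Markov's inequality bounds $\nu(\cT)$. The bound on $\nu(Q\setminus\cT)$ follows by summing Lemma~\ref{lem:structure}(a) over dyadic classes. The same lemma gives $\#\cT=n^{o(1)}$ and $\sum_{k\in\cT}d_k\le n^{1-c}$.

Let $Y_Q$ be the total degree of the nodes in $Q$ whose component has at least $m_0$ nodes. Deleting node $j$ creates at most $d_j$ small components, so it changes $Y_Q$ by at most $(2+m_0^2)d_j$. By translation invariance, $\E Y_Q$ is the same for all $n^{o(1)}$ cells. Lemmas~\ref{lem:conc} and \ref{lem:structure}(c) now give the estimate for $\rho(Q)$.

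For a hub $k$, we have
\begin{equation}
\label{eq:hubcrude}
\{f_k-\bar f(x_k)\}^2\le n^{o(1)}\cE(f),
\end{equation}
by Eq.~\ref{eq:chain} if $a_k\le\eta^d$ and by Eq.~\ref{eq:resistance} otherwise. By Eq.~\ref{eq:chain}, the heavy nodes contribute to the sum in Eq.~\ref{eq:poincare} at most
\[
L^C\sum_{a_0\le|Q|\le\eta^d}|Q|^\kappa\cE_Q(f)\le L^C\eta^s\cE(f).
\]
For a light node, write
\[
f_i-\bar f(x_i)=\{f_i-f_{i^*}\}+\{f_{i^*}-\bar f(x_{i^*})\}+\{\bar f(x_{i^*})-\bar f(x_i)\}.
\]
By Eq.~\ref{eq:light}, the first terms contribute at most $L^Cn^{-\kappa}\cE(f)$. The second terms contribute at most $L^C\eta^s\cE(f)$ when the anchor is not a hub, and at most $n^{-c}\cE(f)$ when it is, by Eq.~\ref{eq:hubcrude}.

The third term vanishes unless the piece, together with its anchor, contains an edge joining different cells. Such an edge either is longer than $n^{-1/(2d)}$ or has an endpoint within that distance of a cell boundary. By Eq.~\ref{eq:edges}, the bound $\E(d_i\mid x_i)\le C$ and Markov's inequality, there are at most $n^{1-c}$ such edges. The third terms therefore contribute at most $n^{-c}\|\bar f\|_\infty^2\le n^{-c}\eta^{-d}\|\bar f\|_2^2$.

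Using $\rho_i\le L^Ca_i$, $\rho(\cT)\le n^{-c}$ and Eq.~\ref{eq:hubcrude}, the whole left side of Eq.~\ref{eq:poincare} is thus at most $\eta^c\{\cE(f)+\|\bar f\|_2^2\}$. By Eq.~\ref{eq:cells}, $\|\bar f\|_2^2\le C\|f\|_\rho^2+C\|f-\bar f\|_\rho^2$. Absorbing the last term gives $\|\bar f\|_2\le C\|f\|_*$, and the remaining claims follow.
\end{proof}

The graph will be compared with the sum of the two forms
\begin{align*}
\cK(f,g)&=\frac12\iint\{f(x)-f(y)\}\{g(x)-g(y)\}K(x-y)\,dx\,dy,\\
\cH(f,g)&=\sum_{k\in\cT}\nu_k\int_{|y-x_k|>r}\{f_k-\bar f(y)\}\{g_k-\bar g(y)\}J(x_k-y)\,dy,
\end{align*}
defined for functions on $\T$ and on $V$ respectively, where
\[
K(z)=\frac{\mathbb I\{|z|>r\}}{c_hNL}\iint_{[\zeta/N,\alpha]^2}H\{Naa'J(z)\}\frac{da\,da'}{(aa')^2}.
\]
The kernel $K$ depends only on $|z|$. Substituting $t=Naa'J(z)$ for $a'$, the double integral becomes $NJ(z)\int_0^\infty H(t)t^{-2}l(t)\,dt$. Here $l(t)$ is the length, on the logarithmic scale, of the intersection of $[\zeta/N,\alpha]$ and $[t/\{NJ(z)\alpha\},t/\{J(z)\zeta\}]$. For $|z|>r$, we have $|l(t)-L|\le C\log(1/\alpha)+2|\log t|$. As $\int H(t)t^{-2}|\log t|\,dt$ is finite,
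\begin{equation}
\label{eq:K}
K(z)=\{1+O(L^{-1+o(1)})\}\,J(z)\,\mathbb I\{|z|>r\}.
\end{equation}

\begin{lemma}
\label{lem:coarse}
There is $c_0\in(0,1/4)$ such that the following hold with high probability, where $\delta=L^{-1/2-c_0}$. For every $f$ on $V$,
\begin{equation}
\label{eq:lower}
\cK(\bar f)+\cH(f)\le\cE(f)+r\|f\|_*^2 .
\end{equation}
For every $\psi$ on $\T$ with $\hol\psi\le1$, we have $\|\psi\|_*\le L^{o(1)}$ and
\begin{align}
\langle f,\psi\rangle_\rho&=\textstyle\int\bar f\psi+O(r^c\|f\|_*),\label{eq:inner}\\
\cE(f,\psi)&=\cK(\bar f,\psi)+\cH(f,\psi)+O(r^c\|f\|_*),\label{eq:expand}\\
|\cH(f,\psi)|&\le\delta\|f\|_*.\label{eq:hub}
\end{align}
\end{lemma}
\begin{proof}
Call an edge \emph{main} if it is longer than $r$, both endpoints have mass at least $\zeta/N$, and they are not both hubs. Write $\cE=\cE^{\rm main}+\cE^{\rm rest}$ accordingly.

\emph{The remaining edges.} By Eq.~\ref{eq:edges}, the sum of $|x_i-x_j|^{2\sigma}$ over edges no longer than $t$, with masses at most $\log L$, has expectation at most $CNLt^{2\sigma-s}$. Taking all edges gives $\|\psi\|_*\le L^{o(1)}$. Eq.~\ref{eq:inner} then follows from Lemma~\ref{lem:poincare} and $\|\bar\psi-\psi\|_\infty\le C\eta^\sigma$.

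By the second bound in Eq.~\ref{eq:mean}, the expected number of edges longer than $r$, with one mass below $\zeta/N$ and the other at most $\log L$, is at most $N\zeta^{b-1}r^{-C}$. There are $n^{o(1)}$ edges between hubs. Taking $t=r$ above and applying Markov's inequality gives $\cE^{\rm rest}(\psi)\le r^c$.

\emph{The main edges.} Their endpoints are heavy, so they lie in $V$. Let $\tilde f$ equal $f$ on hubs and $\bar f$ elsewhere. By Eq.~\ref{eq:mean} and Chernoff's bound, a node with $a_i\ge\zeta/N$ has at most $C(Na_ir^{-s}+L)\le\zeta^{-2}Na_i$ main edges. Hence Eq.~\ref{eq:poincare} gives
\begin{equation}
\label{eq:tilde}
\cE^{\rm main}(f-\tilde f)\le\eta^c\|f\|_*^2 .
\end{equation}

For cells $Q,Q'$, let $M(Q,Q')$ count the ordered pairs of non-hubs in $Q\times Q'$ joined by a main edge. Its mean is $(1-1/n)c_hNL\int_Q\int_{Q'}K(x-y)\,dx\,dy$. Disjoint pairs are independent, so Eq.~\ref{eq:mean} bounds its variance by
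\[
C\,\E M(Q,Q')+C\int_0^\alpha(Nar^{-s})^2\frac{da}{a^2}\le N^2\alpha r^{-C}.
\]
By Chebyshev's inequality, all these counts are within $N\alpha^{1/4}$ of their means.

For a hub $k$, let $M(k,Q)$ count its main edges into the cell $Q$. Given $(x_k,a_k)$, with $\alpha<a_k\le\log L$, this is binomial with mean
\[
(1-1/n)Na_k\int_{y\in Q,\,|y-x_k|>r}J\int_{a_kJ\zeta}^{Na_kJ\alpha}H(t)t^{-2}\,dt\,dy,\qquad J=J(x_k-y).
\]
The inner integral is $c_h\{1+O(\zeta^c)\}$. By Chernoff's bound, all these counts are within $N^{2/3}$ of their means.

Since $\|\bar f\|_\infty^2\le C\eta^{-d}\|f\|_*^2$ and $\max_\cT|f_k|\le n^{o(1)}\|f\|_*$, the two sets of counts give
\[
\cE^{\rm main}(\tilde f)=\{1+O(\zeta^c)\}\{\cK(\bar f)+\cH(f)\}+O(\alpha^c\|f\|_*^2).
\]
With Eq.~\ref{eq:tilde}, this shows that $|\cE^{\rm main}(f)-\cK(\bar f)-\cH(f)|\le\zeta^c\|f\|_*^2$, which implies Eq.~\ref{eq:lower}. Polarise this bound, and apply the Cauchy--Schwarz inequality with $\cE^{\rm rest}(\psi)\le r^c$ and $\cK(\bar\psi-\psi)\le C\eta^{2\sigma}r^{-s}$, to obtain Eq.~\ref{eq:expand}.

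\emph{The hub term.} Let $\|f\|_*=1$, so that $\cH(f)\le2$. Average $f_k^2\le2\{f_k-\bar f(y)\}^2+2\bar f(y)^2$ over $t<|y-x_k|<2t$, with $t=L^{-1/(d+s)}$. This gives
\[
\sum_{k\in\cT}\nu_kf_k^2\le Ct^s\cH(f)+Ct^{-d}\nu(\cT)\|\bar f\|_2^2\le L^{-c_1}
\]
for some $c_1\in(0,1)$. For $|y-x_k|>r$, we have $|\psi(x_k)-\bar\psi(y)|\le C|y-x_k|^\sigma$. Split the integrals in $\cH(f,\psi)$ at distance $t'$. The Cauchy--Schwarz inequality gives
\[
|\cH(f,\psi)|\le C\{\cH(f)\,\nu(\cT)\,t'^{\,2\sigma-s}\}^{1/2}+Ct'^{\,-d-s}\big\{\nu(\cT)^{1/2}L^{-c_1/2}+\nu(\cT)\|\bar f\|_1\big\}.
\]
Choosing $t'^{\,d+s}=L^{-c_1/4}$ proves Eq.~\ref{eq:hub}.
\end{proof}

\subsection{The eigenvectors in mean square}
\begin{proposition}
\label{prop:l2}
With high probability, $\mu_{2d+2}\ge\theta+c$ and the following holds for $2\le j\le2d+1$. Let $v$ be column $j-1$ of $\+O$, and write $\hat u_j=\phi+e$ with $\phi=v^\top\Phi$. Then
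\[
|\mu_j-\theta|\le C\delta,\qquad\|e\|_*\le C\delta,\qquad\Big\|\int\bar e\,\Phi\Big\|\le C\delta^2 .
\]
\end{proposition}
\begin{proof}
The form $\cK$ is diagonal in the Fourier basis, with eigenvalues $\int(1-\cos2\pi\xi\cdot z)K(z)\,dz$. By Eq.~\ref{eq:K}, these equal $\theta_\xi+O(L^{-1+o(1)})$ for each fixed $\xi$. They exceed $2\theta$ for all large $\xi$, uniformly in large $n$: restrict the integral to $|z|>r_0$ for a small fixed $r_0$ and use the Riemann--Lebesgue lemma. By Lemma~\ref{lem:operator}(a), they therefore exceed $\theta+c$ whenever $\|\xi\|>1$.

Suppose that $\bar f$ is orthogonal to $1$ and $\Phi$, which imposes $2d+1$ linear conditions on $f$. Eq.~\ref{eq:lower} and Lemma~\ref{lem:poincare} then give $\cE(f)\ge(\theta+c)\|f\|_\rho^2$. By the Courant--Fischer theorem, $\mu_{2d+2}\ge\theta+c$.

For a coordinate $\Phi_l$ of $\Phi$, Eqs.~\ref{eq:inner}--\ref{eq:hub} give $|\cE(f,\Phi_l)-\theta\langle f,\Phi_l\rangle_\rho|\le C\delta\|f\|_*$ for all $f$. In the eigenbasis, this says that
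\begin{equation}
\label{eq:residual}
\sum_j\frac{(\mu_j-\theta)^2}{1+\mu_j}\langle\hat u_j,\Phi_l\rangle_\rho^2\le C\delta^2 .
\end{equation}
For $j=1$ and $j\ge2d+2$, the fraction is at least $c(1+\mu_j)$. So, with $\+M=\sum_i\rho_i\hat X_i\Phi(x_i)^\top$, each coordinate of $\Phi-\+M^\top\hat X$ has $\|\cdot\|_*$-norm at most $C\delta$. The Gram matrix of $\Phi$ under $\rho$ is $\+I+O(r^c)$, so $\+M^\top\+M=\+I+O(\delta^2)$. The alignment $\+O^\top$ is the orthogonal polar factor of $\+M$, and hence $\+M=\+O^\top+O(\delta^2)$.

Summing Eq.~\ref{eq:residual} over $l$ now gives $|\mu_j-\theta|\le C\delta$, and the bound on $\|e\|_*$ follows. The inner products of $\hat X-\+O^\top\Phi$ with $\Phi$ form the matrix $\+M-\+O^\top+O(r^c)=O(\delta^2)$. Eq.~\ref{eq:inner} gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}
The first lemma is a Sobolev inequality of weak type. It must not lose any power of $L$, because Proposition~\ref{prop:l2} gives only logarithmic accuracy.

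\begin{lemma}
\label{lem:sobolev}
Fix $1<q<1/(1-\kappa)$. With high probability, $(\nu+\rho)\{f\ge1\}\le C\|f\|_*^{2q}$ for every $f$ on $V$.
\end{lemma}
\begin{proof}
Put $U=\|f\|_*^2$. Since $\nu(V)\le C$, we may assume that $U$ is below a small constant.

\emph{Case 1: $U\le r^{d(1-\kappa)}$.} Here any power of $L$ is absorbed by a small power of $U$. As $\nu_i+\rho_i\le L^Ca_i$, it is enough to show that $\{f\ge1\}$ has total mass at most $L^CU^{1/(1-\kappa)}$.

Let $k$ be the leader of $\T$. Eqs.~\ref{eq:chain} and \ref{eq:light} give $\|f-f_k\|_\rho^2\le L^C\cE(f)$, so $|f_k|\le1/4$. By Eq.~\ref{eq:chain}, each heavy node with $f_i\ge1/2$ lies in $Q^\circ$ for some cube with $|Q|^{1-\kappa}\le L^C\cE_Q(f)$. The total mass of these nodes is therefore at most
\[
L^C\sum_{|Q|\ge a_0}\cE_Q(f)^{1/(1-\kappa)}\le L^CU^{1/(1-\kappa)} .
\]
By Eq.~\ref{eq:light}, the same bound holds for the light nodes anchored at them. Any other light node with $f_i\ge1$ has $f_i-f_{i^*}>1/2$, and there are at most $L^CNU$ of these. Being an integer, their number is also at most $(L^CNU)^{1/(1-\kappa)}$. Each has mass at most $L^C/n$, and $N^{1/(1-\kappa)}=n$, which gives the required bound.

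\emph{Case 2: $U>r^{d(1-\kappa)}$.} Let $F(\lambda)=|\{\bar f\ge\lambda\}|$, so that $F(\lambda)\le CU/\lambda^2$. If $F(\lambda)$ is small, then for every $x$,
\[
\int_{\bar f(y)<\lambda,\ |y-x|>r}J(x-y)\,dy\ge c\{F(\lambda)+r^d\}^{-\kappa},
\]
because the domain contains half of a ball about $x$ of volume $C\{F(\lambda)+r^d\}$. Apply this at the points where $\bar f\ge2\lambda$ and at the hubs where $f\ge2\lambda$. By Eqs.~\ref{eq:K} and \ref{eq:lower},
\[
F(2\lambda)+\nu(\cT\cap\{f\ge2\lambda\})\le C\lambda^{-2}U\{F(\lambda)+r^d\}^\kappa .
\]
Start from $\lambda=2^{-j-1}$ and iterate $j$ times, using $r^d\le U^{1/(1-\kappa)}$. This bounds $F(1/2)+\nu(\cT\cap\{f\ge1/2\})$ by $C_jU^{1+\kappa+\cdots+\kappa^j}$, which is at most $CU^q$ for a large fixed $j$. Finally, by Lemma~\ref{lem:poincare}, both $\rho\{f\ge1\}$ and $\nu(\{f\ge1\}\setminus\cT)$ are at most $CF(1/2)+4\eta^cU\le CU^q$.
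\end{proof}

For $W\subset V$, let $\Gamma(W)$ be $1/(NL)$ times the sum of the squared lengths of the edges meeting $W$. The next lemma is the only place where the condition $b\kappa>1$ is used.

\begin{lemma}
\label{lem:capacity}
Suppose that $b\kappa>1$. There is $\chi>0$ such that, with high probability, for every $f$ on $V$,
\[
\Gamma\{f\ge1\}+\rho\{f\ge1\}\le L^{o(1)}\|f\|_*^{2+2\chi}.
\]
\end{lemma}
\begin{proof}
Put $P=d+s+1>2$ and
\[
\omega_i=\frac1{Na_i}\sum_{j}\+A_{ij}\Big(|x_i-x_j|^2\,\mathbb I\{a_j\le a_i\}+|x_i-x_j|^P\,\mathbb I\{a_j\le\log L\}\Big).
\]
We first show that
\begin{equation}
\label{eq:moment}
\E(\omega_i^b\mid x_i,a_i)^{1/b}\le C\log L .
\end{equation}
For $t\ge n^{-1/d}$, let $Y$ count the neighbours of $i$ at distance in $(t,2t]$ with mass at most $A$. It is conditionally binomial and, by Eq.~\ref{eq:mean}, its mean $m$ satisfies
\[
m\le CNa_it^{-s},\qquad m^{1/b}\le CNa_it^{-s}(A/t^d)^{1-1/b}.
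\]
Recall that $(\E Y^b)^{1/b}\le C(m+m^{1/b})$. For $A=\log L$, this is at most $CNa_it^{-d-s}\log L$. For $A=a_i$, it is at most $CNa_it^{-s}$. The latter is immediate if $a_i\le t^d$; otherwise $Na_it^{-s}\ge(nt^d)^{1-\kappa}\ge1$ and we use $m^{1/b}\le1+m$. The number of nodes within distance $n^{-1/d}$ has bounded moments, and each contributes at most $2n^{-2/d}/(Na_i)\le2$ to $\omega_i$. Summing over dyadic $t$ by Minkowski's inequality, and using $s<2$, proves Eq.~\ref{eq:moment}.

By Eq.~\ref{eq:moment} and Markov's inequality, applied to the nodes of mass at most $\log L$, we have $\sum_i\nu_i\omega_i^b\le L^{o(1)}$ with high probability. Put $U=\|f\|_*^2$. H\"older's inequality and Lemma~\ref{lem:sobolev} give
\[
\Omega:=\sum_{i:\,f_i\ge1/2}\nu_i\omega_i\le L^{o(1)}\min(1,U)^{q(1-1/b)}.
\]
Since $1-1/b>1-\kappa$, we can choose $q$ so that $q(1-1/b)>1$.

Consider the edges meeting $\{f\ge1\}$. Those whose endpoint of larger mass has $f\ge1/2$ contribute at most $\Omega$ to $\Gamma\{f\ge1\}$. Across each of the others, $f$ changes by at least $1/2$, so there are at most $CNLU$ of them. The $P$th powers of their lengths sum to at most $NL\Omega$. By H\"older's inequality, they contribute at most $CU^{1-2/P}\Omega^{2/P}$. Together with Lemma~\ref{lem:sobolev} for $\rho$, this proves the claim.
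\end{proof}

To prove the theorem, write $\hat u_j=\phi+e$ as in Proposition~\ref{prop:l2}. For $t\in[0,1]$, put
\[
f_t=(e-t)_+,\qquad W_t=\{e>t\},\qquad U(t)=\|f_t\|_*^2 .
\]
Then $U$ is non-increasing and $U(0)\le C\delta^2\le1/L$. The map $x\mapsto(x-t)_+$ is non-decreasing and $1$-Lipschitz, so Eq.~\ref{eq:eigen} gives
\[
\cE(f_t)\le\cE(e,f_t)=\mu_j\langle\hat u_j,f_t\rangle_\rho-\cE(\phi,f_t).
\]
On $W_t$ we have $\hat u_j\le f_t+C$. As $\phi$ is Lipschitz, $|\cE(\phi,f_t)|\le C\Gamma(W_t)^{1/2}\cE(f_t)^{1/2}$. Hence
\[
U(t)\le C\big\{\Gamma(W_t)+\rho(W_t)+\|f_t\|_\rho^2\big\}.
\]
By Lemma~\ref{lem:capacity},
\[
\|f_t\|_\rho^2\le\rho(W_t)+\int_1^\infty2\lambda\,\rho\{f_t\ge\lambda\}\,d\lambda\le\rho(W_t)+L^{o(1)}U(t)^{1+\chi}.
\]
For $t'<t$, we have $f_{t'}/(t-t')\ge1$ on $W_t$. A second application of the lemma yields
\[
U(t)\le L^{o(1)}\big\{U(t')/(t-t')^2\big\}^{1+\chi}.
\]
Take $\tau=L^{-\chi/(3+3\chi)}$, $U_m=U\{\tau(1-2^{-m})\}$ and $D=4^{1+\chi}$. Then $U_{m+1}\le\Lambda D^mU_m^{1+\chi}$, with $\Lambda=L^{2\chi/3+o(1)}$. For large $n$ we have $\Lambda U_0^\chi\le D^{-1/\chi}$, and induction gives $U_m\le D^{-m/\chi}U_0$. Therefore $U(\tau)=0$, that is, $e\le\tau$ throughout $V$. The same argument applies to $-\hat u_j$. Combining the $2d$ coordinates proves Theorem~\ref{thm:uniform}.\qed

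\subsection{Proof of Theorem~\ref{thm:cauchy} and Corollary~\ref{cor:circle}}
Let $Z_n(y)=\sum_{k\in\cT}a_kR(x_k,y)$.

\emph{Step 1: expansion on the torus.} With $\hat u_j=\phi+e$ and $v$ as in Proposition~\ref{prop:l2}, we show that, with high probability,
\begin{equation}
\label{eq:l1}
\|L\bar e-v^\top Z_n\|_1\le L^{-c}.
\end{equation}
Put $r'=r^{(2-s)/4}$. Let $\varphi$ be a fixed smooth even probability density, rescaled to be supported in $r'<|z|<2r'$. For any $g$ with $\|g\|_\infty\le1$, put $g'=\varphi*g$ and $\psi=G*g'$. By Lemma~\ref{lem:operator}(b), $\hol\psi\le C$ and $\|\nabla^2\psi\|_\infty\le Cr'^{-2}$. Moreover, $\psi$ is orthogonal to $\Phi$, and $(\cL-\theta)\psi=g'-\Phi^\top\int\Phi g'$.

We evaluate the three terms in the identity $\cE(\phi,\psi)+\cE(e,\psi)=\mu_j\langle\hat u_j,\psi\rangle_\rho$, uniformly in $g$. For the first, note that $\cK(\phi,\psi)=0$. Replacing $\bar\phi,\bar\psi$ by $\phi,\psi$ in Eq.~\ref{eq:expand}, and removing the cut-off at $r$ from $\cH$, costs $O(r^c)$. By the definition of $R$,
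\[
\cE(\phi,\psi)=-\frac1L\int v^\top Z_n\,g'+O(r^c).
\]
For the second, Eqs.~\ref{eq:expand} and \ref{eq:hub} give $\cE(e,\psi)=\cK(\bar e,\psi)+O(\delta^2)$. By Eqs.~\ref{eq:K} and \ref{eq:lower}, replacing $K$ by $J\,\mathbb I\{|z|>r\}$ costs $L^{-1+o(1)}\delta\le\delta^2$. The part of $\cL\psi$ due to $|z|\le r$ is bounded by $Cr^{2-s}r'^{-2}\le r^c$. Hence
\[
\cE(e,\psi)=\int\bar e\,\cL\psi+O(\delta^2).
\]
For the third, Eq.~\ref{eq:inner}, Proposition~\ref{prop:l2} and $\int\phi\psi=0$ give
\[
\mu_j\langle\hat u_j,\psi\rangle_\rho=\theta\int\bar e\,\psi+O(\delta^2).
\]
Combining these with $\|\int\bar e\,\Phi\|\le C\delta^2$, we get $\int(L\bar e-v^\top Z_n)g'=O(L\delta^2)$. Taking the supremum over $g$,
\[
\|\varphi*(L\bar e-v^\top Z_n)\|_1\le CL^{-2c_0}.
\]
It remains to remove $\varphi$. Since $\varphi\le Cr'^sK$, we have $\|\bar e-\varphi*\bar e\|_2^2\le Cr'^s\cK(\bar e)\le r^c$. By Lemma~\ref{lem:operator}(c), $\|Z_n-\varphi*Z_n\|_1\le CL\nu(\cT)r'^c\le r^c$. This proves Eq.~\ref{eq:l1}.

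\emph{Step 2: expansion at a node.} Let $\tilde Z_n$ be the average of $Z_n$ over each cell. Since $\bar e$ is constant on cells, Eq.~\ref{eq:l1} also holds with $\tilde Z_n$ in place of $Z_n$. Each cell $Q$ contains at most $Cn|Q|$ nodes and $1/n\le L\rho_i$, so Eq.~\ref{eq:poincare} gives
\[
\frac1n\sum_{i\in V}\big\|L\{\+O\hat X_i-\Phi(x_i)\}-\tilde Z_n(x_i)\big\|\le L^{-c}
\]
with high probability. When $\mu_{2d+1}<\mu_{2d+2}$ and $\+M$ is invertible, $\+O\hat X_i$ does not depend on the choice of eigenvectors. By exchangeability of the nodes, the summand for a fixed $i$, taken to be zero if $i\notin V$, tends to zero in probability.

With high probability, $i$ is not a hub. In that case $x_i$ is uniform given $Z_n$, and $\|\tilde Z_n-Z_n\|_1\le\eta^c$ by Lemma~\ref{lem:operator}(c). So we may replace $\tilde Z_n(x_i)$ by $Z_n(x_i)$. This differs from $Z_{n,i}$ by $\sum_{k\ne i}a_k\mathbb I\{a_k\le\alpha\}R(x_k,x_i)$. Given $x_i$, the terms of this sum are independent and centred, by Lemma~\ref{lem:operator}(c). Its $p$th moment is therefore at most $C\int_0^\alpha a^{p-2}da\to0$. This proves the expansion.

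\emph{Step 3: the limit law.} Condition on $x_l=y_l$ for $l\le m$. For almost all such values, the terms with $k\le m$ contribute $O_\P(1/n)$ to each $Z_{n,l}$. With $g$ as in the theorem, we must find the limit of $\sum_{k>m}a_kg(x_k)$. Since $\int g=0$,
\[
n\big\{\E e^{\ii a_kg(x_k)}-1\big\}=\int_\T\int_{1/n}^\infty\big(e^{\ii ag(x)}-1-\ii ag(x)\,\mathbb I\{a\le1\}\big)\frac{da}{a^2}\,dx .
\]
The integral of the modulus over $a\in(0,\infty)$ is at most $C(1+|g(x)|^p)$, so dominated convergence applies. Over $(0,\infty)$, the inner integral equals $-\frac\pi2|g|-\ii g\log|g|+\ii c'g$ for an absolute constant $c'$. The last term integrates to zero. Raising the characteristic function to the power $n-m$ proves Theorem~\ref{thm:cauchy}.

For the corollary, the uniform statement is immediate from Theorem~\ref{thm:uniform}. Identify $\R^2$ with $\mathbb C$, so that $\Phi=\sqrt2e_1$. To first order, an error $\Delta$ at the point $\Phi(y)$ changes its angle by $\mathrm{Im}\{e_{-1}(y)\Delta\}/\sqrt2$. By Eq.~\ref{eq:fourier}, this maps $R(x,y)$ to $S(x-y)$. As $S$ is odd, $\int S\log|S|=0$, and the limit is centred. Its scale is positive because $r_2-r_0=\theta_2/(\theta_2-\theta)\ne0$.\qed

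\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}
Choose two balls $B_1,B_2\subset\T$ whose images under $\Phi$ have diameter at most $1/4$ and are at distance at least $2$ from each other. A node of weight at most $2$ is isolated with probability at least $(1-C/n)^{n-1}\ge c$. By Lemma~\ref{lem:conc}, each ball contains at least $cn$ isolated nodes with high probability.

Let $k$ be the node of largest weight. With high probability, $w_k\ge n^{1/\gamma}/L$ and, by Lemma~\ref{lem:structure}, $k\in V$. Condition on all positions and weights, and on the edges which do not meet $k$. With high probability, each ball contains at least $cn$ nodes with no neighbour other than, possibly, $k$. These are joined to $k$ independently, each with probability at least $c(n^{1/\gamma-1}/L)^\beta$. Since $\beta(1-1/\gamma)<1$, the numbers $T_1$ and $T_2$ of leaves attached to $k$ from $B_1$ and $B_2$ both tend to infinity in probability.

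Now condition instead on the graph, on $k$, on the set of these $T_1+T_2$ leaves, and on $T_1$. Any permutation of the leaves is an automorphism of the graph. By exchangeability, those lying in $B_1$ form a uniformly random subset of size $T_1$.

Suppose the estimator had maximum error below $1/4$ after some orthogonal transformation. Then two of these leaves would lie in the same ball exactly when $\|\check X_i-\check X_j\|<1$, so the estimator would determine their partition. This has conditional probability at most $2/\binom{T_1+T_2}{T_1}$, which tends to zero.\qed

\end{document}
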